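# Computing MAX on data streams: every counter costs a logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the space needed to solve the *MAX* problem of Henzinger, Raghavan and Rajagopalan in $P$ passes over a graph with $k$ layers of $n$ nodes. We raise their lower bound from $\Omega(kn/P)$ to $\Omega((kn\log n)/P)$ bits. The new bound holds for Monte Carlo algorithms, even on simple graphs whose edges arrive in random order, with the same order in every pass. For $2\le P\le kn$ it matches their deterministic algorithm, up to an additive $O(\log k)$. We also obtain tight multi-pass bounds for the maximum degree of a graph and for the most frequent item of a stream.

## 1 Overview

This paper asks whether a streaming algorithm that seeks only the largest of many counts must pay for every count in full. We show that it must, up to a constant factor. The proof rests on a new lower bound in multi-party *communication complexity*.

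### 1.1 Motivation

Many queries select an object by a count, such as the product sold most often or the paper cited most often. With $N$ objects, counts up to $\Delta$ and $P$ passes, the obvious method keeps $N/P$ counters of $\log\Delta$ bits in each pass. The classical lower bound charges only a constant number of bits per counter.

There are reasons to suspect that the obvious method is wasteful. Suppose that the data is split between two parties. They can compare one count with a threshold using $O(\log\log\Delta)$ bits [Nis93]. They can therefore test whether any count exceeds it using $O(N\log\log\Delta)$ bits [FRPU94]. Moreover, a second pass is known to remove most of a logarithmic factor from the cost of computing certain histograms [GZ25]. A random arrival order might help further, since every prefix is then a sample of the data.

### 1.2 Scope of the present work

Consider a directed multigraph with layers $V_1,\dots,V_k$, each of at most $n$ nodes. Every edge leads from one layer to the next, and the edges form the stream. All indegrees and outdegrees are at most $\Delta$, where $\Delta\ge n$. For simple graphs we take $\Delta=n$.

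**The *MAX* problem** [HRR98]. Start at a node $u_1\in V_1$ of largest outdegree. For $i=2,\dots,k$, move to an out-neighbor $u_i$ of $u_{i-1}$ of largest indegree. Report $u_k$, or report that the walk gets stuck.

Our lower bounds allow ties to be broken arbitrarily. They come from the following problem for $p$ players.

**The *THRESHOLD* problem.** There are $N$ items, and item $i$ has $f_i\in\{0,\dots,2T\}$ tokens. Each token is dealt independently to a uniformly random player. A player sees only how many tokens of each item it has received. The players must distinguish the case that all $f_i<T$ from the case that some $f_i>T$.

### 1.3 Definitions

**Streaming algorithms.** Space is measured in bits. A Monte Carlo algorithm errs with probability at most $1/3$ on each input. In the *random-order* model the input is arbitrary, but its elements arrive in a uniformly random order that is repeated in every pass. The error probability then includes the choice of this order. Our lower bounds allow unlimited computation and free access to random bits.

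**Protocols.** The players share random coins and write bits on a common blackboard. The coins and the blackboard determine who writes next, when the protocol ends, and its output. The *cost* is the largest total number of bits written. For *THRESHOLD*, the error is taken over the deal and the coins, for the worst $f$ that falls under one of the two cases.

**Information.** We write $H$, $h$, $I$ and $D(\cdot\|\cdot)$ for entropy, differential entropy, mutual information and relative entropy, all in natural units. The symbol $\gamma_s$ denotes the centered Gaussian law on $\mathbb R^N$ with independent coordinates of variance $s$, and also its density. Convolution is written $*$, and $|\cdot|$ is the Euclidean norm.

### 1.4 Related previous work

Henzinger, Raghavan and Rajagopalan [HRR98, Theorem 1] gave the bounds $\Omega(kn/P)$ and $O((kn\log n)/P)$ for *MAX* with $P>1$ passes, and the lower bound $\Omega(kn^2)$ for one pass. For the most frequent of $n$ items, the reduction from set disjointness of Alon, Matias and Szegedy [AMS96] gives $\Omega(n/P)$. For one pass in worst-case order, indexing arguments supply a logarithmic factor for such selection problems; see [BD15]. The use of randomly partitioned inputs to prove random-order bounds follows Chakrabarti, Cormode and McGregor [CCM08].

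The closest work is that of Braverman, Garg, Li, Wang, Woodruff and Zhang [BGL+24], which extends the one-pass bounds of [BGW20]. They show that computing the majorities of $N$ sequences of $m$ random bits takes $\Omega((N\log m)/P)$ space. Their theorem assumes $P<\log m$ and $N<m^c$ for a small constant $c$. It also requires the algorithm to answer correctly for most of the $N$ sequences. In our setting there are more counters than any one count, and the algorithm returns a single bit about all of them.

Logarithmic factors have also been obtained for second-moment estimation [BZ25], for many copies of a one-way sum-equality problem [DMWY], and for streams with deletions [JLY26]. Woodruff and Zhang [WZ13] determined the message-passing complexity of the maximum frequency up to logarithmic factors.

Our proof borrows several ideas. Adding up information over a logarithmic number of scales appears in [BGW20, BGL+24, BZ25]. Our estimate at a single scale is in the spirit of the distributed data processing inequality of [BGM+16]. We prove it by reverse hypercontractivity, which was used for converse theorems in information theory in [LHV20].

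### 1.5 Our main results

All implied constants are absolute. We have not tried to optimize them.

**Theorem 1** *Let $k\ge2$, let $n$ exceed an absolute constant, and let $\Delta\ge n$. For every $P\ge1$, a $P$-pass Monte Carlo algorithm for* MAX *needs*
$$\Omega\!\left(\frac{kn\log\Delta}{P}\right)$$
*space, even in random order. For $\Delta=n$ this holds on simple graphs. For $2\le P\le kn$, a deterministic algorithm solves the problem in any order with $O((kn\log\Delta)/P+\log k)$ space.*

The lower bound is our contribution. The algorithm is that of [HRR98], with the dependence on $\Delta$ made explicit. The term $\log k$ is absorbed if $k\le\Delta^{O(1)}$ or $P\le kn/\log k$. In these cases, for $2\le P\le kn$, randomization and random order together save at most a constant factor.

For one pass in worst-case order, it suffices to store the degrees and one adjacency bit for each pair of nodes in consecutive layers. Theorem 1 and the $\Omega(kn^2)$ bound of [HRR98] therefore give $\Theta(kn^2+kn\log\Delta)$ for sufficiently small constant error.

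Theorem 1 is proved in Section 5 from the following result.

**Theorem 2** *For every sufficiently large $p$ there is an integer $T$, with $p\le T\le p^2$, such that for every $N\ge1$ any protocol for* THRESHOLD *with error at most $2/5$ has cost $\Omega(pN\log p)$.*

It is thus optimal, up to a constant factor, for every player to write down its entire input. No relation between $N$ and $p$ is assumed, and the number of rounds is unrestricted. We prove Theorem 2 in Section 4, using an inequality established in Section 3. It has two further consequences, also proved in Section 5.

**Theorem 3** *In the following, the lower bounds hold for $P$-pass Monte Carlo algorithms in random order. The upper bounds are deterministic and hold in any order.*

*(a) For large $n$ and $1\le P\le n$, computing the exact maximum degree of a simple undirected $n$-node graph takes $\Theta((n\log n)/P)$ space.*

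*(b) Let $n\ge2$ and let $m/n$ exceed an absolute constant. For every $P\ge1$, finding a most frequent item in a stream of at most $m$ items from $\{1,\dots,n\}$ needs $\Omega((n\log(m/n))/P)$ space, and $O((n\log(m/n))/P+\log m)$ space suffices.*

## 2 Two known inequalities

Our proofs use two published results in addition to the elementary properties of entropy.

**Set disjointness.** Alice and Bob hold $a,b\in\{0,1\}^N$ and must decide whether $a_i=b_i=1$ for some $i$. Consider the following distribution. Independently for each $i$, a fair coin $Q_i$ selects one of $a_i,b_i$ to be a uniform bit, and the other is set to $0$.

There is a constant $c_0>0$ such that every protocol with error at most $9/20$ on each input satisfies
$$I(a,b;\Gamma\mid Q,R)\ \ge\ c_0N. \tag{1}$$
Here $\Gamma$ is the transcript and $R$ denotes the public coins. Private coins are also allowed.

This is the theorem of Bar-Yossef, Jayram, Kumar and Sivakumar [BJKS04], who state it for private coins and smaller constant error. Public coins can be sent as a first message. The error can be reduced by a constant number of independent runs, which multiplies the information by at most that number.

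**Reverse hypercontractivity.** Let $F\ge0$ be bounded and measurable on $\mathbb R^N$, let $0<\alpha<1$, and let $G,G'$ be independent with law $\gamma_1$. Borell's inequality [Bor82] gives
$$\mathbb E_G\ln\mathbb E_{G'}F\big(\sqrt{1-\alpha}\,G+\sqrt\alpha\,G'\big)\ \ge\ \frac1\alpha\ln\mathbb E\,F(G)^\alpha .$$

We use it in the following form. Let $s,u>0$ and $v\in\mathbb R^N$, and let $\nu$ be the law $\gamma_{s+u}$ translated by $v$. For every probability measure $\mu$,
$$\mathbb E_{z\sim\gamma_s}\ln (F*\gamma_u)(v+z)\ \ge\ \int\ln F\,d\mu-\Big(1+\frac su\Big)D(\mu\|\nu). \tag{2}$$
To derive (2), translate and rescale $F$, take $\alpha=u/(s+u)$, and apply the Gibbs inequality $\ln\int F^\alpha d\nu\ge\alpha\int\ln F\,d\mu-D(\mu\|\nu)$.

## 3 One scale versus many scales

Suppose that $t$ players hold vectors $x_1,\dots,x_t$, and that everyone knows $y=\theta+Z+\sum_jx_j$, where $Z$ is bounded noise. We show that their conversation reveals little about $\theta$ if the average player writes $o(N\log t)$ bits.

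The intuition is as follows. For any $r\le t$, the noise can be divided among $r$ players, each receiving variance $1/r$. To reveal $\theta$, the conversation must then say something about a typical $x_j$ at resolution $1/\sqrt r$. The information at different resolutions adds up.

For $\lambda\ge3$, let $\eta=\eta(\lambda)=-\ln\Pr[|G|\le\lambda]$, where $G$ is a standard normal variable. Then $\eta<0.003$, and $\eta\to0$ as $\lambda\to\infty$. We write $x_{-j}$ for all the vectors $x_1,\dots,x_t$ other than $x_j$.

**Lemma 4** *Let $K\ge1$ and $t\ge4K^2$ be powers of two, and put $\ell=\log_2(t/(2K^2))$. Let $\theta,Z,x_1,\dots,x_t$ be independent random vectors in $\mathbb R^N$ such that:*

- *$\theta$ takes finitely many values;*
- *$Z$ has law $\gamma_1$ conditioned on $[-\lambda,\lambda]^N$;*
- *each $x_j$ has a density bounded by $1$, and its coordinates have variance at most $2$.*

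*Put $y=\theta+Z+\sum_jx_j$. Let $\Pi=\Pi(x,y)$ take finitely many values. Suppose that each set $\{x:\Pi(x,y)=\pi\}$ is a product $A_1^{y,\pi}\times\dots\times A_t^{y,\pi}$ of measurable sets that depend measurably on $y$. Then, with $H_j=H(\Pi\mid\theta,y,x_{-j})$,*
$$I(\theta;y,\Pi)\ \le\ \eta N+\frac{\mathbb E|\theta|^2}{2K^2}+\frac{4K^2}{\ell}\Big(2N+\frac1t\sum_{j=1}^tH_j\Big).$$

**Proof.** Write $Z=\xi_1+\dots+\xi_{2t}$, where $\xi$ is independent of $(\theta,x)$ and has law $\gamma_{1/(2t)}^{\otimes2t}$ conditioned on its sum lying in $[-\lambda,\lambda]^N$. The conditioning event has probability $e^{-\eta N}$. Permuting the $\xi_m$ does not change the joint law of $(\theta,x,y,\Pi,\xi)$.

A *scale* is one of the $\ell$ numbers $r=4K^2,8K^2,\dots,t$. At scale $r$, put $\tau=1/(2r)$ and divide $\xi$ into $2r$ consecutive blocks of equal length. Let $\beta_1,\dots,\beta_{2r}$ be the block sums. Without the conditioning they would be independent with law $\gamma_\tau$. Put $E_j=(\theta,y,x_{-j},\Pi)$ and define
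$$\kappa_j(r)=\mathbb E\,D\big(\mathrm{law}(\beta_{2r-1}\mid E_j,\beta_1,\dots,\beta_{2r-2})\,\big\|\,\gamma_\tau\big).$$

We prove two estimates. The first is that, for every $j$,
$$\sum_r\kappa_j(r)\le2N+H_j. \tag{3}$$
The second is that, for every scale $r$ and every set $J\subseteq\{1,\dots,t\}$ of size $r$,
$$I(\theta;y,\Pi)\le\eta N+\frac{\mathbb E|\theta|^2}{2K^2}+\frac{4K^2}{r}\sum_{j\in J}\kappa_j(r). \tag{4}$$
The lemma follows by averaging (4) over $J$, then over $r$, and applying (3).

*Adding the scales.* Let
$$d_m=\mathbb E\,D\big(\mathrm{law}(\xi_m\mid E_j,\xi_1,\dots,\xi_{m-1})\,\big\|\,\gamma_{1/(2t)}\big).$$
At scale $r$, block $2r-1$ consists of the indices $m$ with $2t-2t/r<m\le2t-t/r$. By convexity, data processing and the chain rule, $\kappa_j(r)$ is at most the sum of $d_m$ over these indices. The index sets for different scales are disjoint. Hence
$$\sum_r\kappa_j(r)\le\sum_md_m=\mathbb E\,D\big(\mathrm{law}(\xi\mid E_j)\,\big\|\,\gamma_{1/(2t)}^{\otimes2t}\big)=\eta N+I(\xi;E_j).$$

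Knowing $(\theta,y,x_{-j})$ is the same as knowing $(\theta,x_j+Z,x_{-j})$, so
$$I(\xi;E_j)\le I(\xi;x_j+Z)+H_j=h(x_j+Z)-h(x_j)+H_j.$$
The density bound gives $h(x_j)\ge0$. Each coordinate of $x_j+Z$ has variance at most $3$, so $h(x_j+Z)\le\frac N2\ln(6\pi e)<1.97N$. This proves (3).

*Dividing the noise.* Fix $r$ and $J$. If $j$ is the $m$th member of $J$, put
$$x'_j=x_j+\beta_{2m},\qquad v_j=x'_j+\beta_{2m-1}.$$
For $j\notin J$, put $v_j=x_j$. Then $y=\theta+\sum_jv_j$.

Let $\mu$ be the conditional law of $(x'_j)_{j\in J}$ given $(\theta,v,\Pi)$, and let $\mu_j$ be its marginals. Let $\nu_j$ be $\gamma_\tau$ translated by $v_j$, and let $\nu$ be the product of the $\nu_j$ over $j\in J$. We claim that
$$\mathbb E\,D(\mu_j\|\nu_j)\le\kappa_j(r)\qquad(j\in J). \tag{5}$$

By permuting blocks we may suppose that $j$ receives the last pair. The left side is then $\mathbb E\,D(\mathrm{law}(\beta_{2r-1}\mid\theta,v,\Pi)\|\gamma_\tau)$. The variables $E_j,\beta_1,\dots,\beta_{2r-2}$ determine every $v_i$ with $i\ne j$, and hence also $v_j=y-\theta-\sum_{i\ne j}v_i$. They therefore determine $(\theta,v,\Pi)$, and (5) follows by convexity.

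Now fix $\theta$, and let $\varphi(v,\pi)$ be the joint density of $(v,\Pi)$. For given $(v,\pi)$, put $y=\theta+\sum_jv_j$. Let $g_j$ be the density of $x_j$ multiplied by the indicator of $A_j^{y,\pi}$, and let $F_j=g_j*\gamma_\tau$. Both functions take values in $[0,1]$.

The joint density of the $\beta_m$ is at most $e^{\eta N}\prod_m\gamma_\tau(\beta_m)$. Change variables from $(x,\beta)$ to $v$ and $(x_j,x'_j)_{j\in J}$, and integrate out $(x_j)_{j\in J}$. Since $v$ determines $y$, the product structure of $\Pi$ gives
$$\varphi(v,\pi)\,\frac{d\mu}{d\nu}(x')\le e^{\eta N}\prod_{j\in J}F_j(x'_j)\prod_{j\notin J}g_j(v_j).$$
Take logarithms and integrate with respect to $\mu$. Since $\nu$ is a product measure, $D(\mu\|\nu)\ge\sum_{j\in J}D(\mu_j\|\nu_j)$. Thus
$$\ln\varphi(v,\pi)+\sum_{j\in J}D(\mu_j\|\nu_j)\le\eta N+\sum_{j\in J}\int\ln F_j\,d\mu_j+\sum_{j\notin J}\ln g_j(v_j). \tag{6}$$
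Almost surely $\varphi(v,\pi)>0$. Every term of (6) is then finite, because the divergences are nonnegative and the logarithms on the right are nonpositive.

*A reference experiment.* Put $s=K^2/r^2$ and $u=\tau-s$. Since $r\ge4K^2$, we have $u\ge1/(4r)$ and $s/u\le4K^2/r$.

Consider a second experiment. Draw $x$ as before. For $j\in J$, obtain $\tilde x_j$ by adding independent noise of law $\gamma_{\tau+u}$ to $x_j$. For $j\notin J$, put $\tilde x_j=x_j$. Draw an independent $w'\sim\gamma_{K^2}$, and set
$$y=\sum_j\tilde x_j-w',\qquad\Pi=\Pi(x,y).$$
The resulting law $\mathcal R$ of $(y,\Pi)$ does not depend on $\theta$.

In this experiment define $w=w'+\theta$. Put $v_j=\tilde x_j-w/r$ for $j\in J$, and $v_j=\tilde x_j$ otherwise. Once again $y=\theta+\sum_jv_j$. The joint density of $(v,w,\Pi)$ is therefore
$$\tilde\varphi(v,w,\pi)=\gamma_{K^2}(w-\theta)\prod_{j\in J}(F_j*\gamma_u)(v_j+w/r)\prod_{j\notin J}g_j(v_j),$$
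with the same $F_j$ and $g_j$ as above.

Extend the original experiment by an independent $w\sim\gamma_{K^2}$, so that $w/r\sim\gamma_s$. In both experiments $(y,\Pi)$ is the same function of $(v,w,\Pi)$. Data processing gives
$$D\big(\mathrm{law}(y,\Pi\mid\theta)\,\big\|\,\mathcal R\big)\le\mathbb E\Big[\ln\frac{\varphi(v,\Pi)\,\gamma_{K^2}(w)}{\tilde\varphi(v,w,\Pi)}\ \Big|\ \theta\Big], \tag{7}$$
where the expectation refers to the original experiment.

First average over $w$, with $(v,\Pi)$ fixed. The term $\ln(\gamma_{K^2}(w)/\gamma_{K^2}(w-\theta))$ contributes $|\theta|^2/(2K^2)$. Since $s+u=\tau$, inequality (2) gives
$$\mathbb E_w\ln(F_j*\gamma_u)(v_j+w/r)\ge\int\ln F_j\,d\mu_j-\Big(1+\frac su\Big)D(\mu_j\|\nu_j).$$
Combining this with (6), the average over $w$ of the logarithm in (7) is at most
$$\eta N+\frac{|\theta|^2}{2K^2}+\frac su\sum_{j\in J}D(\mu_j\|\nu_j).$$

Finally, $I(\theta;y,\Pi)$ is at most the expectation over $\theta$ of the left side of (7), because $\mathcal R$ does not depend on $\theta$. Using (5), we obtain (4). ∎

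## 4 Two players versus many players

In this section we turn a cheap protocol for *THRESHOLD* into a protocol for set disjointness that reveals too little information. Alice and Bob each hide their input in the sum of the counts of $t$ players.

**Proof of Theorem 2.** Fix an integer $\lambda\ge3$ with $\eta(\lambda)\le c_0/8$, and put $L=4\lambda+4$. Fix a power of two $K\ge1$ with $L^2/K^2\le c_0/4$. These are absolute constants. Given $p$, let $t$ be the largest power of two with $t^2+2t\le p$, and set
$$\Lambda=pt^2,\qquad\Lambda_0=(p-2t)t^2\ge t^4,\qquad T=\Lambda+(6\lambda+5)t.$$
For large $p$ we have $t=\Theta(\sqrt p)$ and $p\le T\le p^2$. Let $\psi$ be the probability mass function of the Poisson law with mean $\Lambda_0$. It is zero at negative integers and largest at $\Lambda_0$.

Take a protocol for *THRESHOLD* with cost $C$ and error at most $2/5$. Assign $t$ of its players to Alice and another $t$ to Bob. We specify which ones below.

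*The reduction.* Alice and Bob perform the following steps independently for each item. We omit the item's index.

1. Alice privately draws $X_1,\dots,X_t$ from the Poisson law with mean $t^2$, draws $U_1,\dots,U_t$ uniformly from $[0,1)$, and draws a standard normal $Z$ conditioned on $[-\lambda,\lambda]$. All these draws are independent. She computes
$$\zeta=\Big\lfloor\sum_jU_j+tZ-tLa\Big\rfloor,\qquad Y=\sum_jX_j+\zeta,$$
and sends $Y$. Bob does the same with $b$, obtaining $X'_j$, $\zeta'$ and $Y'$, and sends $Y'$.
2. They put $M=\Lambda-Y-Y'$. Using public coins, they *accept* the item with probability $\psi(M)/\psi(\Lambda_0)$.
3. If the item is accepted, Alice's players receive $X_1,\dots,X_t$ tokens and Bob's receive $X'_1,\dots,X'_t$. Public coins deal $M$ further tokens uniformly among the other $p-2t$ players.
4. If the item is rejected, public coins deal $\Lambda$ tokens uniformly among all $p$ players.

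They then simulate the *THRESHOLD* protocol and return its answer. A value of $Y$ or $Y'$ above $2\Lambda$ forces rejection and can be sent as one special symbol, so the two-party protocol is finite.

*The deal is uniform.* Fix $a$ and $b$. An accepted item has $f^*=\Lambda-\zeta-\zeta'$ tokens in all. Given $\zeta$ and $\zeta'$, the probability of drawing particular counts $X,X'$ and accepting is proportional to
$$\prod_j\frac{t^{2X_j}}{X_j!}\ \prod_j\frac{t^{2X'_j}}{X'_j!}\cdot\frac{\Lambda_0^M}{M!},\qquad\text{where }M=f^*-\sum_jX_j-\sum_jX'_j\ge0.$$
This is the multinomial law for $f^*$ tokens, with probability $1/p$ for each of the $2t$ assigned players and $(p-2t)/p$ for the rest together. Rejected items are also dealt uniformly, and different items are independent. Conditioned on the vector $f$ of totals, the players' inputs therefore have exactly the law prescribed by *THRESHOLD*.

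*The answer is usually correct.* Both $\zeta+tLa$ and $\zeta'+tLb$ lie in $[-\lambda t,(\lambda+1)t]$. Hence
$$-(2\lambda+2)t\ \le\ f^*-\Lambda-tL(a+b)\ \le\ 2\lambda t.$$
It follows that $f^*\le T-t$ if $a+b\le1$, and that $f^*\ge T+t$ if $a=b=1$. Also $|f^*-\Lambda|\le3Lt$, so $0\le f^*\le2T$ for large $p$. A rejected item has $\Lambda<T$ tokens.

For every integer $d$ we have $\psi(\Lambda_0+d)/\psi(\Lambda_0)\ge1-d^2/\Lambda_0$. Indeed, if $|d|\le\Lambda_0$ the ratio is a product of $|d|$ factors, each at least $1-|d|/\Lambda_0$, and otherwise the right side is negative. Now
$$M-\Lambda_0=(f^*-\Lambda)-\Big(\sum_jX_j+\sum_jX'_j-2t^3\Big).$$
The second bracket is independent of the first, and has mean $0$ and variance $2t^3$. An item is therefore rejected with probability at most $(9L^2t^2+2t^3)/t^4$, which is below $1/20$ for large $p$.

If $a$ and $b$ are disjoint, then all $f_i<T$. Otherwise, fix one common element. With probability at least $19/20$ it is accepted, and its count then exceeds $T$. So the two-party protocol has error at most $2/5+1/20=9/20$, and (1) applies to it.

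*Little information is revealed.* Draw $(a,b,Q)$ as in Section 2. The resulting law of $f$ does not depend on which players were assigned to Alice and Bob. Since the deal is uniform, neither does the law of the players' inputs. Choose the $2t$ players who write the fewest bits in expectation under this law. Together they write at most $2tC/p$ bits in expectation.

Let $R_A$ and $R_B$ be the private coins of Alice and Bob. Given $Q$, the variables $a,b,R,R_A,R_B$ are independent. The chain rule therefore gives
$$I(a,b;\Gamma\mid Q,R)\le I(a;\Gamma\mid Q,R,b,R_B)+I(b;\Gamma\mid Q,R,a,R_A). \tag{8}$$

To bound the first term, fix $Q,R,b,R_B$. Collect Alice's variables for all the items into vectors, and put
$$x_j=(X_j+U_j)/t,\qquad\theta=-La,\qquad y=\theta+Z+\sum_jx_j.$$
Then $X_j=\lfloor tx_j\rfloor$ and $Y=\lfloor ty\rfloor$, coordinatewise. The coordinates of $x_j$ are independent. Each has variance $1+1/(12t^2)\le2$ and, by Stirling's formula, density at most $1/\sqrt{2\pi}$.

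Let $\Pi$ be the final contents of the blackboard. The vector $y$ determines which items are accepted. It also determines the input of every player not assigned to Alice. The input of Alice's $j$th player depends only on $x_j$ and $y$. To define $\Pi(x,y)$ everywhere, let a player treat any count above $2T$ as $0$. By the rectangle property of protocols, $\Pi$ has the product structure required in Lemma 4.

Given $y$ and $x_{-j}$, the blackboard is determined by the string that player $j$ writes, and the possible strings form a prefix-free set. So $H_j$ is at most the expected number of bits written by that player. Moreover $\Gamma$ is a function of $(y,\Pi)$, and $|\theta|^2\le L^2N$.

Apply Lemma 4 and average over the variables that were fixed. Treat the second term of (8) in the same way. With (1), this yields
$$c_0N\le2\eta N+\frac{L^2N}{K^2}+\frac{4K^2}{\ell}\Big(4N+\frac{2C}{p}\Big).$$
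The first two terms on the right add up to at most $c_0N/2$. Therefore
$$C\ge\Big(\frac{c_0\ell}{16K^2}-2\Big)pN.$$
Since $\ell=\frac12\log_2p-O(1)$, this is $\Omega(pN\log p)$. ∎

## 5 Passes versus space

We now derive the streaming bounds. Two observations allow the reductions to preserve random order.

**Simulation.** Suppose that each element of an input is dealt independently to a uniformly random player, and that each player shuffles its share. The concatenation of the shares is then a uniformly random ordering of the input. The players can run a $P$-pass algorithm with space $S$ by writing its state on the blackboard after each share. Including a one-bit answer, this costs at most $pPS+1$ bits. If it solves *THRESHOLD* with error at most $2/5$, then Theorem 2 gives
$$S=\Omega((N\log p)/P). \tag{9}$$
Elements that do not depend on $f$ are dealt by public coins.

**Slots.** We will represent item $i$ by $f_i$ edges taken from a list of at least $2pT$ possible edges, called its *slots*. Independently for each item, public coins choose $p$ disjoint sequences of $2T$ distinct slots uniformly at random, one sequence for each player. A player with $X$ tokens of the item inserts the first $X$ edges of its sequence.

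Given the players' counts, all choices of used slots and their owners that agree with those counts are equally likely. The counts are multinomial. The procedure is therefore equivalent to choosing a uniformly random set of $f_i$ slots and then dealing these edges independently. In particular, conditioned on the graph, the simulated order is uniform.

**Proof of Theorem 1.** Put
$$q=\lfloor n/4\rfloor,\qquad\omega=\lfloor\Delta/n\rfloor,\qquad p=\lfloor(q\omega/2)^{1/3}\rfloor,\qquad N=(k-1)q,$$
and take $T$ from Theorem 2. Then $2pT\le q\omega$, $\log p=\Theta(\log\Delta)$ and $N=\Theta(kn)$.

Every layer $V_i$ has a *reference* node $d_i$. Every layer but the last has $q$ *feeders* and $q$ *fillers*. Every layer but the first has $q$ *counters* and one *flag*. A layer thus has at most $3q+2\le n$ nodes. The $N$ counters stand for the $N$ items. For $2\le i\le k$, the edges from $V_{i-1}$ to $V_i$ are as follows.

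1. The node $d_{i-1}$ sends $\omega$ edges to $d_i$ and $\omega$ edges to each counter.
2. The fillers send $T$ edges in all to $d_i$, at most $\omega$ from each.
3. Each counter has $q\omega$ slots, namely $\omega$ possible edges from each feeder. It receives one edge for each token of its item, chosen as above.
4. If $i\ge3$, the flag and every counter of $V_{i-1}$ send one edge each to the flag of $V_i$.

All degrees are at most $(q+1)\omega\le\Delta$. If $\Delta=n$, then $\omega=1$ and the graph is simple.

The node $d_1$ has outdegree $(q+1)\omega$, while every other node of $V_1$ has outdegree at most $q\omega$. So $u_1=d_1$. Among the out-neighbors of $d_{i-1}$, the node $d_i$ has indegree $\omega+T$, and the counter of item $j$ has indegree $\omega+f_j$.

If all $f_j<T$, the walk follows the reference nodes and ends at $d_k$. If some $f_j>T$, the walk enters a counter no later than the layer of item $j$. After that it visits only flags, so $u_k\ne d_k$. An algorithm for *MAX* therefore solves *THRESHOLD*, and (9) gives the lower bound.

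For completeness we describe the algorithm of [HRR98]. If $2\le P<k$, divide the layers into $\lfloor P/2\rfloor$ runs of $O(k/P)$ consecutive layers, and spend two passes on each run. The first pass computes the degrees in the run. The second records, for each node with edges into the run, an out-neighbor of largest indegree. These pointers carry the walk through the run.

If $k\le P\le kn$, spend $\lfloor P/k\rfloor$ passes on each layer. A pass examines at most $3kn/P$ nodes. It computes their degrees, tests whether they are out-neighbors of the current node (except in $V_1$), and retains the best candidate so far.

In both cases the algorithm stores $O(kn/P)$ numbers of $O(\log\Delta)$ bits, together with a layer index. ∎

**Proof of Theorem 3.** (a) Take $N=\lfloor n/9\rfloor$ counters and $8N$ feeders, and leave any remaining nodes isolated. Give each counter one slot for each feeder. With $p=\lfloor N^{1/3}\rfloor$ there are enough slots, and counter $i$ has degree $f_i$.

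The degree of a feeder is a sum of independent indicators, with mean at most $2TN/(8N)=T/4$. By the Chernoff bound it reaches $T$ with probability at most $(e/4)^T$. Since $T\ge p=\Omega(n^{1/3})$, all feeders have degree below $T$ with probability $1-o(1)$. Comparing the maximum degree with $T$ then solves *THRESHOLD* with error at most $1/3+o(1)\le2/5$, and (9) applies. For the upper bound, compute $\lceil n/P\rceil$ degrees in each pass.

(b) Take $N=n-1$ and $p=\lfloor\sqrt{m/(2n)}\rfloor$. The stream consists of the tokens together with $T$ copies of item $n$, so its length is at most $2Tn\le m$. If all $f_i<T$, then item $n$ is the only most frequent item. If some $f_i>T$, then it is not a most frequent item. Again (9) applies.

For the upper bound, store a count $z$ in a self-delimiting code of $2\lfloor\log_2(z+1)\rfloor+1$ bits. By concavity, the final counts occupy at most $B=n(2\log_2(1+m/n)+1)$ bits in all. Give each pass a budget of $B/P+2\log_2(m+1)+1$ bits. A pass keeps counters for as long an interval of items as fits, starting at the first unfinished item. Whenever an increment would exceed the budget, it drops items from the end of the interval.

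Code lengths only grow, so the surviving interval is the longest one whose final counts fit. It either reaches item $n$ or accounts for at least $B/P$ bits. Hence $P$ passes finish all the items. Keeping the best item so far takes $O(\log m)$ further bits. ∎

## 6 Further work

Several questions remain open.

1. Our random-order bounds repeat one order in every pass. Do they survive if every pass has a fresh random order?

2. The hard counts lie very close to the threshold. What is the exact multi-pass space complexity of *MAX* if each step may choose a node whose degree is within a constant factor of the best?

3. In the *MAXNEIGHBOR* problem of [HRR98], the walk is steered by edge multiplicities, so each layer has $n^2$ relevant counts. Can Lemma 4 be combined with a pointer-chasing argument to give a tight bound when there are fewer passes than layers?
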